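# Private Kernel Markets with Adaptive Queries and General Label Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an $(\epsilon,\delta)$-differentially private market for buying data whose quoted prices stay accurate when both trades and price queries are chosen adaptively. It works for bounded kernels and trades of bounded norm. Suppose there are $T$ traders, and that the number of queries, the inverse failure probability and $1/\delta$ are polynomial in $T$. For the exponential family cost function, inverse price sensitivity $O\big(\log^{3/2}T\,\sqrt{\log(1/\delta)}/(\alpha\epsilon)\big)$ then keeps every quote within total variation distance $\alpha$ of the true prices. This bound does not depend on the label space, which may be infinite. For other smooth cost functions with polynomially many labels, the same bound gives error $\alpha$ in each price. A reduction from continual counting shows that, in a standard range of parameters, the bound is optimal up to a constant factor, already for logistic regression with one feature.

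## 1 Introduction

A learner who wants to predict labels $y\in\mathcal Y$ from features $x\in\mathcal X$ often has to buy the training data from people who want it kept private. Waggoner, Frongillo and Abernethy [19] proposed doing so through a prediction market. Participants trade functions in a reproducing kernel Hilbert space, and observers query the market's prices at features $x$ of their choice. Noise in the prices hides each trade.

The noise must not overwhelm the prices, so the market has to respond slowly to trades. Its responsiveness is measured by the *price sensitivity* $\lambda_C$. Both the subsidy and the number of participants needed to move a prediction scale with $1/\lambda_C$. The main theorem of [19] considers $T$ trades of norm at most $\Delta$, $Q$ queries and $d=|\mathcal Y|$ labels. It gives $(\epsilon,\delta)$-differential privacy, and error $\alpha$ in every price with probability $1-\gamma$, when

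$$\frac1{\lambda_C}=\frac{2d\Delta^2}{\alpha\epsilon}\sqrt{\ln\frac{Qd}{\gamma}\,\ln\frac{2\log T}{\delta}\,\log^3T}.\tag{1}$$

We seek a market that improves on this in three ways.

1. It is *robust*: prices remain accurate when queries and trades depend on earlier prices. Guarantee (1) requires queries chosen independently of the noise. Without that assumption, the mechanism of [19] can need $1/\lambda_C$ to grow like $\sqrt Q$ (Section 2.2).
2. It is *independent of the label space*, so that it covers real-valued and structured labels.
3. It is *as responsive as possible*: $1/\lambda_C$ is no larger than what privately counting a stream of bits already forces.

We achieve all three for the exponential family market, when $Q$, $1/\gamma$ and $1/\delta$ are polynomial in $T$. The factor $d\log^2T$ in (1) then becomes $\log^{3/2}T$. For general smooth cost functions we obtain the same robustness, and $d$ appears only inside a logarithm.

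Later work on private markets has concentrated on the budget. Cummings, Pennock and Wortman Vaughan [7] showed that privacy noise can expose the market to unbounded loss, and Frongillo and Waggoner [10] bounded the loss using fees. The kernel market of [10] takes its accuracy guarantee from [19], and both papers leave infinite label spaces open. Modern privacy accounting [4] and a more careful use of the Hessian routinely improve (1) to order $\log T\sqrt{\log(Qd/\gamma)\log(1/\delta)}/(\alpha\epsilon)$, for normalized trades and kernel. That argument still needs finitely many labels and nonadaptive queries.

The closest technical work is by Nikolov and Tang [18]. They answer adaptive inner product queries to a private vector with polylogarithmic error. We borrow their idea of using logarithmically many layers, with each corrected direction passed up to the next layer. Running their method on top of the binary tree mechanism [5, 8] would pay separately for the layers and for the tree, and would treat each label as a separate query. Our construction differs in two respects: (a) a single hierarchy handles both the arrival of trades and the adaptivity of queries, which gives a tight bound; and (b) the market samples the label to correct, which removes the dependence on $\mathcal Y$.

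## 2 Markets for Aggregating Data

We first recall the non-private market of [19], which builds on cost function prediction markets [1]. We then show why its private version fails under adaptive queries.

### 2.1 The Kernel Market

Let $\mathcal Z=\mathcal X\times\mathcal Y$, and let $k$ be a positive semidefinite kernel on $\mathcal Z$ with $k(z,z)\le\kappa^2$. Let $\mathcal F$ be its reproducing kernel Hilbert space. We assume throughout that $\mathcal F$ is separable, that $\mathcal X$ and $\mathcal Y$ are standard Borel spaces, and that all kernels and strategies are measurable. Write $v_z=k(z,\cdot)/\kappa$, so that

$$\|v_z\|\le1,\qquad f(z)=\kappa\langle f,v_z\rangle\quad\text{for } f\in\mathcal F.$$

Every trade has norm at most $\Delta$. Our bounds contain $\Delta\kappa$ where (1) has $\Delta^2$. The two agree when the allowed trades are the functions $k(z,\cdot)$.

---

**Mechanism 1:** The Non-Private Market [19]

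1. MARKET announces $f^0\in\mathcal F$ and convex cost functions $C_x$.
2. For $t=1,\dots,T$, PARTICIPANT $t$ submits $df^t$, and MARKET sets $f^t=f^{t-1}+df^t$.
3. A query $x$ made after trade $t$ is answered with the prices $\nabla C_x(f^t)$.
4. On the test point $(x,y)$, PARTICIPANT $t$ receives $df^t(x,y)$ and is charged $C_x(f^{t-1}+df^t)-C_x(f^{t-1})$.

---

**General cost functions.** When $|\mathcal Y|=d$ is finite, we allow $C_x(f)$ to be any convex, twice continuously differentiable function of the vector $f(x,\cdot)\in\mathbb R^d$. The price sensitivity $\lambda_C$ is the supremum of the $\ell_1\to\ell_1$ operator norm of its Hessian, over all $x$ and all of $\mathbb R^d$.

**The exponential family market.** For arbitrary $\mathcal Y$, fix public probability measures $\mu_x$ on $\mathcal Y$ and a scale $\lambda>0$. Following [2, 19], set

$$C_x(f)=\frac1\lambda\ln\int e^{\lambda f(x,y)}\mu_x(dy).\tag{2}$$

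The prices form the distribution $p_f(dy\mid x)\propto e^{\lambda f(x,y)}\mu_x(dy)$. For finite $\mathcal Y$ the Hessian is $\lambda(\operatorname{diag}p-pp^\top)$, so $\lambda$ plays the role of the price sensitivity. We write $\|p-p'\|_1$ for twice the total variation distance.

### 2.2 The Effect of Adaptive Queries

The private market of [19] adds Gaussian process noise [12] with covariance proportional to $k$. An observer can learn this noise and then aim a query at it. The same weakness of correlated noise is noted in [18].

**Example: logistic regression.** Let $\mathcal X$ be the unit ball of $\mathbb R^{Q-1}$, let $\mathcal Y=\{0,1\}$, and let $k((x,y),(x',y'))=yy'\langle x,x'\rangle$. Use (2) with uniform $\mu_x$, and suppose the true state is zero. The noisy state is $y\langle g,x\rangle$, where $g\sim N(0,\sigma^2I)$ and $\sigma$ is the noise scale.

Querying the coordinate vectors reveals $g$. At the final query $x=g/\|g\|$, the quoted log-odds are $\lambda\|g\|$ and the true log-odds are zero. Since $\|g\|$ concentrates around $\sigma\sqrt{Q-1}$, accuracy $\alpha\le1/4$ requires $1/\lambda=\Omega(\sigma\sqrt Q/\alpha)$.

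## 3 Keeping Prices Private and Accurate

Our market keeps a public hypothesis $\hat f$ and corrects it in response to queries. It therefore controls the error in the directions where observers actually look.

### 3.1 Differential Privacy and Tools

An *adaptive environment* submits at most $T$ trades and at most $Q$ queries, in any order. Each may depend on everything published so far. Our accuracy guarantees hold for every such environment.

For privacy we use the adaptive model of [15]. At one arrival, the environment names two trades $df$ and $df'$, of which only one is executed. Let $P$ and $P'$ be the two resulting laws of the environment's view. The market is *$(\epsilon,\delta)$-differentially private* if $P(S)\le e^\epsilon P'(S)+\delta$ for every environment and event $S$. This includes the definition for fixed trade sequences used in [19]. As there, arrival times are public.

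We use three tools.

**Tool 1: Kaczmarz steps.** For $\|v\|\le1$, define the linear map $\Pi_vg=g-\langle g,v\rangle v$. Then

$$\|\Pi_vg\|^2=\|g\|^2-(2-\|v\|^2)\langle g,v\rangle^2\le\|g\|^2-\langle g,v\rangle^2.\tag{3}$$

Applied to an error vector, (3) shows that a correction makes progress. Applied to the difference between two neighboring executions, it bounds the total influence of one trade.

**Tool 2: Paying only for corrections.** Testing a public estimate and updating it only when necessary is standard in private query release [11, 13]. The privacy cost can be charged to the updates that a participant affects [6, 16, 18]. We implement the test as an exponential mechanism [17] with a "stop" outcome. We analyze it with a supermartingale, in the style of [9].

**Tool 3: A hierarchy of residuals.** The market keeps secret vectors $R_0,\dots,R_L\in\mathcal F$. Informally, $R_\ell$ is the part of the error $f-\hat f$ held at levels $0,\dots,\ell$. Trades enter at level $0$. A correction at level $\ell$ removes error from levels $0,\dots,\ell$ in one direction, and its own noise is stored at level $\ell+1$. This acts both as a carry in the binary counter of [5, 8] and as the passage between layers in [18].

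### 3.2 Mechanism and Results

Let $T,Q\ge1$, let $\epsilon,\alpha\in(0,1]$, and let $\delta,\gamma\in(0,1/2]$. Define

$$N=20T^2,\qquad L=\Big\lceil\log_2\frac{2N}{\gamma}\Big\rceil,\qquad B=3L+\ln\frac{2Q(N+Q)}{\gamma},$$

$$b=\frac{16\Delta}{\epsilon}\sqrt{\Big(L+\ln\frac1\delta\Big)\ln\frac1\delta}.$$

The market answers a query in a sequence of *rounds*. Each round uses a *reference distribution* $\nu$ on $\mathcal Z$, computed from the query and from public information.

---

**Mechanism 2:** The Self-Correcting Private Market

MARKET sets $f=\hat f=f^0$ and $R_0=\dots=R_L=0$.

**On a trade** $df$, MARKET adds $df$ to $f$ and to every $R_j$.

**On a query** $x$, MARKET repeats the following round until it stops.

1. Compute $\nu$, and set
$$w(\ell,z)=\frac1Q\exp\Big(\frac{|\langle R_\ell,v_z\rangle|}{b}-3\ell\Big),\qquad W=\sum_{\ell=0}^L\int w(\ell,z)\,\nu(dz).$$
2. With probability $1/(1+W)$, **stop** and quote the prices of $\hat f$ at $x$.
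3. Otherwise, make a **correction**. Draw $(\ell,z)$ from $w(\ell,z)\nu(dz)/W$, and draw an independent $\xi\sim N(0,b^2/4)$. Publish $\ell$, $z$ and $a=\langle R_\ell,v_z\rangle+\xi$. Then update
$$\hat f\leftarrow\hat f+av_z,\qquad R_j\leftarrow\begin{cases}\Pi_{v_z}R_j,&j\le\ell,\\ R_j-av_z,&j>\ell.\end{cases}$$

**On the test point** $(x,y)$, each PARTICIPANT receives $df(x,y)$ and is charged $C_x(\hat f+df)-C_x(\hat f)$, where $\hat f$ is the public hypothesis at her arrival.

---

In the statements below, $f$ and $\hat f$ denote the states at the moment a query is answered.

**Theorem 1.** *In each of the following cases, Mechanism 2 is $(\epsilon,\delta)$-differentially private. For every adaptive environment, with probability at least $1-\gamma$, the stated accuracy holds at all queries simultaneously.*

*(a) Let $\mathcal Y$ be arbitrary and let $C$ be the exponential family cost (2). In each round, let $\nu$ be the law of $(x,y)$ with $y\sim p_{\hat f}(\cdot\mid x)$. If $\lambda\le\alpha/(3\kappa bB)$, then*
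$$\|p_{\hat f}(\cdot\mid x)-p_f(\cdot\mid x)\|_1\le\alpha.$$

*(b) Let $|\mathcal Y|=d$ and let $C$ be a general cost function as in Section 2.1. Let $\nu$ be uniform on $\{x\}\times\mathcal Y$. If $\lambda_C\le\alpha/(\kappa b(B+\ln d))$, then*
$$\|\nabla C_x(\hat f)-\nabla C_x(f)\|_\infty\le\alpha.$$

Thus in case (a) we may take

$$\frac1\lambda=O\left(\frac{\Delta\kappa}{\alpha\epsilon}\,\sqrt{\log\frac1\delta\,\log\frac{T}{\gamma\delta}}\;\log\frac{TQ}{\gamma}\right).\tag{4}$$

Case (b) is the same with $Qd$ in place of $Q$. When $Q$, $1/\gamma$ and $1/\delta$ (and, in case (b), $d$) are polynomial in $T$, the bound is

$$O\left(\frac{\Delta\kappa}{\alpha\epsilon}\,\log^{3/2}T\,\sqrt{\log(1/\delta)}\right).\tag{5}$$

Outside this range (4) still holds, but for nonadaptive queries and finite $\mathcal Y$ the Gaussian process market can have the better bound.

Both cases follow from a statement that does not involve prices.

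**Proposition 1.** *For any public rule for choosing $\nu$, Mechanism 2 has the following properties against every adaptive environment.*

*(i) The expected sum of $2^\ell$ over all corrections is at most $N$. In particular, almost surely every query is answered.*

*(ii) With probability at least $1-\gamma$, every round that stops satisfies*
$$\int\exp\Big(\frac{|f(z)-\hat f(z)|}{\kappa b}\Big)\nu(dz)\le e^B.\tag{6}$$

*(iii) The mechanism is $(\epsilon,\delta)$-differentially private.*

The proofs are in the appendix. The main point is that the test at level $\ell$ examines the *sum* of the errors at levels $0,\dots,\ell$, and its threshold rises by only $3b$ per level. The number of levels and the logarithm of the number of queries therefore add in $B$. Testing each level separately would multiply them.

Taking $\nu$ to be a point mass gives a result of independent interest. Adaptive inner product queries of norm at most one, made to a running sum in a Hilbert space, can all be answered privately with error $bB$.

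The next theorem shows that a very simple market already requires the rate (5). It rests on the lower bound of Harrison and Leeman [14] for continual counting, which builds on [3].

**Theorem 2.** *Let $\mathcal X=[0,1]$, $\mathcal Y=\{0,1\}$, $k((x,y),(x',y'))=yy'(1+xx')$, $f^0=0$ and $\Delta=1$. Use the cost (2) with uniform $\mu_x$. Suppose that $Q\ge T$, $\gamma\le1/T$, $\alpha\le1/4$ and $\delta\le\min\{\epsilon,1/4\}$, and that $T\epsilon$ exceeds a sufficiently large absolute constant. Consider any $(\epsilon,\delta)$-differentially private mechanism that, for every adaptive environment, quotes all prices to within $\alpha$ with probability $1-\gamma$. Then*

$$\frac1\lambda=\Omega\left(\frac{\ln^{3/2}(T\epsilon)}{\alpha\epsilon}\sqrt{1+\min\{\ln(T\epsilon),\ln(\epsilon/\delta)\}}\right).$$

If also $\epsilon\ge T^{-1/2}$ and $\delta\le\epsilon^2$, and $Q$, $1/\gamma$ and $1/\delta$ are at most a fixed power of $T$, this matches (5) up to a constant factor.

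**Computing the prices.** Each $R_j$ is the sum of the trades plus a combination of the functions $v_z$ used in corrections. For finite $\mathcal Y$, a round after $M$ corrections takes $O(Ld(T+M))$ arithmetic operations and function evaluations. Proposition 1 gives $\mathbb EM\le20T^2$. For infinite $\mathcal Y$, the market must integrate and sample over $\mathcal Y$, and we make no claim about the running time.

**Adding a transaction fee.** As in [10, 19], a small fee covers the mispricing. In case (a), suppose the test feature $x$ is public and the market spends one query on it just before each trade. With probability $1-\gamma$, every charge is then within $2\alpha\Delta\kappa$ of the charge in Mechanism 1 (Appendix B). On this event, a fee of that size keeps the market's loss at most that of Mechanism 1 on the same trades. These extra queries are needed because Theorem 1 guarantees accuracy only at queried features.

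## Discussion

In the parameter range described after Theorem 2, a private exponential family market over any bounded kernel needs no more liquidity, up to a constant factor, than a logistic market with one feature. Compared with [19], the construction adds the following.

- **Adaptive observers.** Accuracy holds when queries, as well as trades, react to earlier prices.
- **General labels.** The exponential family market quotes a whole conditional distribution, accurate in total variation, with no dependence on $\mathcal Y$.
- **A matching lower bound.** In that range, the dependence on $T$, $\alpha$, $\epsilon$ and $\delta$ cannot be improved in the worst case.

Several questions remain. We do not know the optimal price sensitivity for superpolynomially many adaptive queries. We also do not know which cost functions other than (2) admit adaptive guarantees independent of $d$.

## A Proof of Proposition 1

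By conditioning on the environment's random coins, we may assume that it is deterministic.

### A.1 The Number of Corrections

Let $D_0=R_0$, and let $D_j=R_j-R_{j-1}$ for $1\le j\le L$. We use the potential

$$\Phi=\frac1{b^2}\sum_{j=0}^L2^j\|D_j\|^2,$$

which starts at zero. A correction at $(\ell,z)$, with $v=v_z$, has the following effects.

- For $j\le\ell$, the vector $D_j$ becomes $\Pi_vD_j$.
- If $\ell<L$, the vector $D_{\ell+1}$ becomes $D_{\ell+1}-av+\langle R_\ell,v\rangle v=D_{\ell+1}-\xi v$.
- The remaining $D_j$ do not change.

**Trades.** A trade changes only $D_0$, and corrections never increase $\|D_0\|$. Hence $\|D_0\|\le(t-1)\Delta$ just before trade $t$. That trade raises $\|D_0\|^2$ by at most $(2t-1)\Delta^2$. All trades together therefore raise $\Phi$ by at most $T^2\Delta^2/b^2$.

**Rounds.** Condition on the state at the start of a round. For fixed $z$, put

$$r_\ell=\frac{|\langle D_\ell,v_z\rangle|}{b},\qquad c_\ell=2^\ell w(\ell,z).$$

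Consider a correction at $(\ell,z)$. By (3), term $\ell$ of $\Phi$ falls by at least $2^\ell r_\ell^2$, and the lower terms do not rise. Since $\xi$ is independent and centered with variance $b^2/4$, term $\ell+1$, if present, rises by at most $2^{\ell+1}/4$ in expectation. So the expected change in $\Phi$, given $(\ell,z)$, is at most

$$2^\ell\big(\tfrac12-r_\ell^2\big).\tag{7}$$

This is positive when $r_\ell$ is small. We show that such levels carry little of the weight.

- If $r_\ell>1$, then $c_\ell\le c_\ell r_\ell^2$.
- If $r_\ell\le1$ and $\ell\ge1$, then $|\langle R_\ell,v_z\rangle|\le|\langle R_{\ell-1},v_z\rangle|+b$. Hence $c_\ell\le2e^{1-3}c_{\ell-1}\le c_{\ell-1}/3$.
- If $r_0\le1$, then $c_0\le e/Q$.

Summing over $\ell$ gives $\sum_\ell c_\ell\le e/Q+\frac13\sum_\ell c_\ell+\sum_\ell c_\ell r_\ell^2$. Equivalently,

$$\sum_{\ell=0}^Lc_\ell\big(\tfrac23-r_\ell^2\big)\le\frac eQ\qquad\text{for every }z.\tag{8}$$

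Let $G=2^\ell$ if the round is a correction at level $\ell$, and let $G=0$ if it stops. By (7) and (8),

$$\mathbb E\Big[\Phi_{\rm new}-\Phi_{\rm old}+\frac G6\Big]\le\frac1{1+W}\int\sum_{\ell}c_\ell\big(\tfrac23-r_\ell^2\big)\,\nu(dz)\le\frac eQ\Pr[\text{stop}].$$

Now sum over the first $n$ rounds and the trades preceding them. All terms are integrable, because each $\|D_j\|$ is at most $T\Delta$ plus the absolute values of at most $n$ Gaussians. At most $Q$ rounds stop, and $\Phi\ge0$. Since $b\ge16\Delta\ln2>11\Delta$, we obtain

$$\mathbb E\sum_{i\le n}G_i\le6\Big(\frac{T^2\Delta^2}{b^2}+e\Big)\le20T^2=N.$$

Letting $n\to\infty$ proves (i). ∎

### A.2 Accuracy

By (i) and Markov's inequality, a correction at level $L$ occurs with probability at most $N2^{-L}\le\gamma/2$. If none occurs, the update rules give $R_L=f-\hat f$ at all times.

Let $W^*=2(N+Q)/\gamma$. Given the past, a round with $W>W^*$ stops with probability less than $1/W^*$. The expected number of rounds is at most $N+Q$. So the probability that some round stops with $W>W^*$ is at most $(N+Q)/W^*=\gamma/2$.

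Outside these two events, every stopping round satisfies

$$\frac{e^{-3L}}Q\int\exp\Big(\frac{|\langle f-\hat f,v_z\rangle|}b\Big)\nu(dz)=\int w(L,z)\,\nu(dz)\le W^*.$$

Since $Qe^{3L}W^*=e^B$, this is (6). ∎

### A.3 Privacy

Fix a prefix of the published transcript. The updates use only the trades and the published triples $(\ell,z,a)$. The prefix therefore determines the residuals $R_j$ when $df$ is executed, and the residuals $R_j'$ when $df'$ is executed. The queries, the reference distributions and all other trades agree in the two executions.

**Total influence of one trade.** Let $U_j=R_j'-R_j$. It is zero before the distinguished trade and equals $df'-df$ just after it. Other trades leave it unchanged. A correction $(\ell,z,a)$ replaces $U_j$ by $\Pi_{v_z}U_j$ for $j\le\ell$, and leaves it unchanged for $j>\ell$.

For an outcome $(\ell,z)$ of a round, put $u=|\langle U_\ell,v_z\rangle|/b$, using $U_\ell$ before the update. For the outcome "stop", put $u=0$. By (3), a correction lowers $\sum_j\|U_j\|^2$ by at least $b^2u^2$. Hence, along every transcript, the values $u_i$ in successive rounds satisfy

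$$u_i\le\frac{2\Delta}b,\qquad\sum_iu_i^2\le\frac{4\Delta^2(L+1)}{b^2}.$$

Set $s=2\ln(1/\delta)/\epsilon\ge1$. The definition of $b$ gives

$$su_i\le\frac14,\qquad7s^2\sum_iu_i^2\le\frac{112(L+1)}{256L}\ln\frac1\delta\le\ln\frac1\delta.\tag{9}$$

**One round.** Let $\rho$ be the likelihood ratio of the round's output under $P$ relative to $P'$. Expectations below are under $P$, conditional on the prefix. We claim that

$$\mathbb E\big[\rho^se^{-7s^2u^2}\big]\le1.\tag{10}$$

Write $\rho=\rho_1\rho_2$. Here $\rho_1$ comes from the choice of "stop" or $(\ell,z)$, and $\rho_2$ comes from $a$, with $\rho_2=1$ on "stop".

Given $(\ell,z)$, the two laws of $a$ are Gaussians of variance $b^2/4$ whose means differ by $bu$. Therefore

$$\mathbb E[\rho_2^s\mid\ell,z]=e^{2s(s+1)u^2}\le e^{4s^2u^2}.\tag{11}$$

Let $w'$ denote the weights in the second execution. Put $h=\ln(w'(\ell,z)/w(\ell,z))$ on corrections and $h=0$ on "stop". Then $|h|\le u\le1/4$. Moreover $\rho_1=e^{-h}\,\mathbb Ee^h$, because "stop" has weight one in both executions.

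Put $\tau=s(h+h^2)$. From $e^h\le1+h+h^2$ we get

$$(\mathbb Ee^h)^s\le e^{\mathbb E\tau}.$$

Next, $|\tau|\le\frac54su<\frac12$, and so

$$\tau+\tau^2\le sh+su^2+\tfrac{25}{16}s^2u^2\le sh+3s^2u^2.$$

Using $e^{-\tau-\tau^2}\le1-\tau$ for $|\tau|\le1/2$, we obtain

$$\mathbb Ee^{-sh-3s^2u^2}\le1-\mathbb E\tau\le e^{-\mathbb E\tau}.$$

Multiplying this by the bound on $(\mathbb Ee^h)^s$ gives $\mathbb E[\rho_1^se^{-3s^2u^2}]\le1$. Together with (11), this proves (10).

**All rounds.** Pad completed transcripts with empty rounds, and let $\Lambda_n$ be the likelihood ratio of the first $n$ rounds. By (10), $\Lambda_n^s\exp(-7s^2\sum_{i\le n}u_i^2)$ is a supermartingale under $P$ that starts at one. By (9), it follows that $\mathbb E_P\Lambda_n^s\le1/\delta$. Markov's inequality gives

$$P(\Lambda_n>e^\epsilon)\le e^{-s\epsilon}/\delta=\delta.$$

For an event $S$, let $S_n$ be the part of $S$ on which the interaction ends within $n$ rounds. Then

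$$P(S_n)\le e^\epsilon P'(S_n)+\delta\le e^\epsilon P'(S)+\delta.$$

By (i), the interaction ends almost surely. Letting $n\to\infty$ proves (iii). ∎

## B Proof of Theorem 1

Privacy is Proposition 1(iii). For accuracy, assume the event in Proposition 1(ii). Fix a query $x$ and its stopping round, and let $g(y)=f(x,y)-\hat f(x,y)$.

**Case (a).** Write $p=p_f(\cdot\mid x)$ and $\hat p=p_{\hat f}(\cdot\mid x)$, and take expectations over $y\sim\hat p$. By (6), $\mathbb Ee^{|g|/(\kappa b)}\le e^B$. Since $\lambda\kappa b\le1$, Jensen's inequality gives

$$\mathbb Ee^{\lambda|g|}\le e^{\lambda\kappa bB}\le e^{\alpha/3}.$$

The density of $p$ with respect to $\hat p$ is $e^{\lambda g}/Z$, where $Z=\mathbb Ee^{\lambda g}$. Hence

$$\|p-\hat p\|_1=\mathbb E\Big|\frac{e^{\lambda g}}Z-1\Big|\le|1-Z|+\mathbb E|e^{\lambda g}-1|\le2\,\mathbb E\big[e^{\lambda|g|}-1\big].$$

The right side is at most $2(e^{\alpha/3}-1)$, which is at most $\alpha$ because $\alpha\le1$.

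**Case (b).** Each label has $\nu$-mass $1/d$, so (6) gives $\|g\|_\infty\le\kappa b(B+\ln d)$. The Hessian of $C_x$ is symmetric, so its $\ell_\infty\to\ell_\infty$ norm equals its $\ell_1\to\ell_1$ norm. Integrating it along the segment from $\hat f(x,\cdot)$ to $f(x,\cdot)$ yields

$$\|\nabla C_x(f)-\nabla C_x(\hat f)\|_\infty\le\lambda_C\|g\|_\infty\le\alpha.\qquad∎$$

**The fee.** In case (a), the charges in the two mechanisms are $\lambda^{-1}\ln\mathbb E_pe^{\lambda\,df(x,y)}$ and $\lambda^{-1}\ln\mathbb E_{\hat p}e^{\lambda\,df(x,y)}$. Put $\theta=\lambda\Delta\kappa\le1/2$. The integrand lies in $[e^{-\theta},e^\theta]$. So both expectations are at least $e^{-\theta}$, and they differ by at most $\alpha\sinh\theta$. The charges therefore differ by at most

$$\frac{\alpha e^\theta\sinh\theta}{\lambda}=\frac{\alpha(e^{2\theta}-1)}{2\lambda}\le2\alpha\Delta\kappa.$$

## C Proof of Theorem 2

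We use the following result.

**Theorem 3** ([14], Theorem 1, in the case $\delta\le\epsilon$). *There are absolute constants $c,C_0>0$ with the following property. Let $0<\epsilon\le1$, $\delta\le\min\{\epsilon,1/4\}$ and $n\epsilon\ge C_0$. Every $(\epsilon,\delta)$-differentially private mechanism for the prefix sums of $n$ bits has, on some input, expected maximum error at least*

$$\frac c\epsilon\ln^{3/2}(n\epsilon)\sqrt{1+\min\{\ln(n\epsilon),\ln(\epsilon/\delta)\}}.$$

We turn the market into such a mechanism with $n=\lfloor T/2\rfloor$. The space $\mathcal F$ consists of the functions $y(\theta_1+\theta_2x)$, with norm $\|\theta\|_2$.

First submit the trade $-xy$ a total of $n$ times. Then, for input bits $\beta_1,\dots,\beta_n$, submit the trades $\beta_ty$ in order. After bit $t$ the true state is $y(m_t-nx)$, where $m_t=\beta_1+\dots+\beta_t$.

Set $\hat m_0=0$. After bit $t$, query $x=(\hat m_{t-1}+\frac12)/n\in[0,1]$. If the quoted price of label $1$ exceeds $1/2$, set $\hat m_t=\hat m_{t-1}+1$. Otherwise set $\hat m_t=\hat m_{t-1}$. Each bit affects one trade, so the sequence $(\hat m_t)$ is $(\epsilon,\delta)$-differentially private.

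Suppose that all quotes are accurate, and let $r=5\alpha/\lambda$. We show by induction that $|m_t-\hat m_t|\le r+\frac12$.

Put $A=m_t-\hat m_{t-1}-\frac12$. The true price of label $1$ is $\psi(\lambda A)$, where $\psi(q)=1/(1+e^{-q})$. The function $\psi$ is concave on $[0,\infty)$ and $\psi(5/4)>3/4$, so $\psi(5\alpha)\ge\frac12+\alpha$. By symmetry, $\psi(-5\alpha)\le\frac12-\alpha$. There are three cases.

- If $|A|\le r$, then $|m_t-\hat m_t|=|A\pm\frac12|\le r+\frac12$.
- If $A>r$, the estimate increases. Then $-\frac12\le m_t-\hat m_t\le m_{t-1}-\hat m_{t-1}\le r+\frac12$.
- If $A<-r$, the estimate stays fixed. Then $\frac12\ge m_t-\hat m_t\ge m_{t-1}-\hat m_{t-1}\ge-r-\frac12$.

This completes the induction.

If some quote is inaccurate, the error is still at most $n$. The expected maximum error is therefore at most

$$r+\tfrac12+\gamma n\le\frac{5\alpha}\lambda+1.$$

For sufficiently large $T\epsilon$, the bound in Theorem 3 is at least $2$. So $5\alpha/\lambda$ is at least half of that bound, which proves the theorem. ∎
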